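\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lter}{\lambda_{\rm ter}}
\newcommand{\async}{\alpha_{\rm sync}}
\newcommand{\tin}{t_{\rm in}}

\begin{document}

\title{How far may self-triggered agents overshoot?\\
Ternary coordination and the synchronous step-size limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the self-triggered ternary protocol of De Persis and Frasca, each agent polls its neighbors and then moves at unit speed for a time proportional to the measured disagreement. We ask how large the proportionality factor $\alpha$ may be on a connected undirected graph. We require that the disagreement fall to a constant multiple of the quantizer sensitivity, for all initial states and all clocks running at least at nominal speed. The original analysis covers $\alpha<1$. We prove that the critical value is never below the limit for the same moves executed in synchronous rounds. It is strictly above that limit unless the top eigenspace of the degree-normalized Laplacian contains a nonzero $\{-1,0,1\}$ vector. On graphs of bounded degree, a single short odd cycle, or a single agent with $\alpha<2$, allows values above $2$ by a margin independent of the size of the network. On a ring of odd length $n\ge5$ the critical value is exactly $2n/(n-1)$, against $2+\Theta(n^{-2})$ for rounds; the upper bound uses clocks that change rate once. On general graphs the critical value is NP-hard to compute. The stability conditions tolerate bounded delays and measurement errors, at a proportional loss of accuracy. Our accuracy constant is not explicit, and for $\alpha\ge2$ we bound the disagreement without claiming that the agents stop.
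\end{abstract}

\section{Introduction}

A self-triggered agent decides at each measurement how long it will act without new information. Longer intervals save measurements but risk instability. In a network they also put the agents out of step, so that each one plans against neighbors who change course while it is not looking. The usual remedy is to choose intervals so short that no behavior of the neighbors can make the current control wrong.

De Persis and Frasca \cite{DF} apply this remedy to consensus with controls in $\{-1,0,+1\}$. Their intervals are scaled by a conservativeness parameter $\alpha$. For $\alpha<1$, each control keeps the sign of the local disagreement until the next poll, and their convergence proof rests on this fact. A slow clock acts as a larger $\alpha$. It is then natural to ask where the protocol actually breaks down, and whether the asynchrony that it generates brings the breakdown closer.

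\subsection*{Statement and summary of contributions}

We call a tuning \emph{stabilizing} if it reduces the disagreement to a constant multiple of the sensitivity $\eps$, from every initial state and for all clocks running at least at nominal speed. On a connected undirected graph $G$, we compare the critical value $\alpha^*(G)$ with the critical value $\async(G)$ for the same moves executed in rounds. We find that self-triggering never lowers the critical value, and can raise it substantially.

First, rounds are stable if and only if a certain quadratic form is positive on all nonzero real vectors. For the self-triggered protocol it suffices that this form be positive on nonzero \emph{ternary} vectors (Theorem~\ref{th:ternary}). Hence $\alpha^*\ge\async$, and we characterize the graphs where equality holds (Corollary~\ref{co:compare}).

Second, a local feature can stabilize an arbitrarily large network. Under a bound on $\alpha$ that involves only the degrees of adjacent nodes, it suffices to have one cautious agent, or one odd cycle with a small enough degree sum (Theorem~\ref{th:local}). Rounds have no such property. Together with explicit periodic solutions, this gives $\alpha^*$ on every ring (Corollary~\ref{co:rings}). Computing $\alpha^*$ in general is NP-hard (Theorem~\ref{th:hard}).

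The proofs allow the controls to have the wrong sign. They use an $\ell^1$ Lyapunov function that depends on the polling times as well as on the state, and a scaling limit. The limit argument gives no explicit accuracy constant. Moreover, for $\alpha\ge2$ we control only the disagreement, and we do not exclude small persistent oscillations or a common drift.

The results above are in Section~\ref{sec:main}. Sections~\ref{sec:robust}--\ref{sec:edge} treat delays and measurement errors, asymptotic consensus, and the edge-based protocol of \cite{DF}.

\subsection*{Literature review}

The protocol of \cite{DF} is a sampled counterpart of the signed gradient flow in \cite{Cortes}. It has been adapted to jamming \cite{STD}, noise \cite{STP} and malicious agents \cite{MWI}. A related design that minimizes communication appears in \cite{SCP}. In our normalization, \cite{STP} uses $\alpha=1/2$, and \cite{SCP} uses essentially $\alpha=1$ far from consensus. In the broadcast variant of \cite{MWI}, every move ends at a convex combination of known states, which corresponds to $\alpha<2$. We know of no analysis for $\alpha>2$, where an agent travels past the mean of its neighbors and the convex hull of the states can expand.

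The classical test for asynchronous linear iterations \cite{CM} does not reach this range either. It uses the spectral radius of the entrywise absolute value of the iteration matrix, which equals $\alpha-1>1$ when $\alpha>2$. It is known that sequential or random updates can converge when simultaneous ones do not \cite{Varga,TV}. Here, however, the agents move simultaneously, and nobody orders or randomizes their updates.

Some of our tools have precedents. Deducing stability from scaling limits is the fluid-limit method of queueing theory \cite{RS,Dai}. Quadratic forms over sign vectors govern the step size of synchronous sign gradient descent \cite{BPL}. The ternary Rayleigh quotient used below is closely related to the bipartiteness measures of \cite{DR,Trevisan}. Finally, deciding whether an adjacency matrix has a $\pm1$ eigenvector is NP-complete \cite{Stev}. We need a variant of this result and prove it directly.

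\paragraph*{Notation}
A vector is \emph{ternary} if its entries belong to $\{-1,0,+1\}$. We set $\sign_\eps(z)=\sign(z)$ if $|z|\ge\eps$, and $\sign_\eps(z)=0$ otherwise.

\section{System definition and main results}\label{sec:main}

Let $G=(I,E)$ be a connected undirected graph with $n\ge2$ nodes. Node $i$ has neighbor set $\N_i$ and degree $d_i$. Let $L$ be the Laplacian and $D=\operatorname{diag}(d_i)$. Agent $i$ has a state $x_i$, a control $u_i$, a clock $\theta_i$ and a parameter $\alpha_i>0$. We write
\[
a_i=\sum_{j\in\N_i}(x_j-x_i)=-(Lx)_i,\qquad
\kappa_i=\frac{2d_i}{\alpha_i},\qquad K=\operatorname{diag}(\kappa_i).
\]
The protocol of \cite{DF}, with individual parameters, is the following.

\medskip\hrule\smallskip
\centerline{\textbf{Protocol A}}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\STATE start from $x(0)=\bar x$ and $\theta(0)=0$;
\STATE while $\theta_i>0$, agent $i$ holds $u_i$, and $\dot x_i=u_i$, $\dot\theta_i=-R_i(t)$;
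\STATE when $\theta_i=0$, agent $i$ measures $a_i$ and sets $u_i=\sign_\eps(a_i)$, $\theta_i=\max\{|a_i|,\eps\}/\kappa_i$.
\end{algorithmic}
\smallskip\hrule\medskip

The clock rates $R_i(t)$ are arbitrary bounded measurable functions with $R_i(t)\ge1$. A general lower bound $R_{\min}>0$ is covered by replacing $\alpha_i$ with $\alpha_i/R_{\min}$. The times between polls of an agent are bounded away from zero, so solutions exist for all $t\ge0$.

We say that the tuning $(\alpha_i)_{i\in I}$ is \emph{stabilizing} if there is a constant $C$, depending only on $G$ and the tuning, such that
\begin{equation}\label{eq:def}
\|Lx(t)\|_1\le C\eps\qquad\text{for all }t\ge C\|L\bar x\|_1,
\end{equation}
for every $\eps>0$, every $\bar x$ and all clock rates. Let $\alpha^*(G)$ be the supremum of the $\alpha$ for which the uniform tuning $\alpha_i\equiv\alpha$ is stabilizing. Lowering $\alpha_i$ amounts to speeding up a clock, so every $\alpha<\alpha^*(G)$ is stabilizing. The nominal design in \cite{DF} has $\alpha=1/2$, and its robustness analysis covers $\alpha<1$.

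With a nominal clock, a move displaces agent $i$ by $a_i/\kappa_i$. Suppose that the agents made these same moves, but waited for one another before polling again. Ignoring the dead zone, they would follow
\begin{equation}\label{eq:rounds}
x^{k+1}=x^k-K^{-1}Lx^k .
\end{equation}
This iteration reaches consensus from every initial state if and only if $z^TLz<2z^TKz$ for all nonzero $z\in\R^n$. For a uniform tuning, the condition is $\alpha<\async(G):=4/\lmax$, where $\lmax\le2$ is the largest eigenvalue of $D^{-1}L$. Without the waiting, finitely many $z$ are enough.

\begin{theorem}[Ternary criterion]\label{th:ternary}
The tuning is stabilizing if
\begin{equation}\label{eq:ternary}
s^TLs<2s^TKs\qquad\text{for every nonzero ternary vector }s .
\end{equation}
\end{theorem}

Let $\lter$ be the maximum of $s^TLs/s^TDs$ over nonzero ternary $s$.

\begin{corollary}[Comparison with rounds]\label{co:compare}
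We have
\[
\alpha^*(G)\ge 4/\lter\ge\async(G)\ge2 .
\]
Moreover, $\alpha^*(G)=\async(G)$ if and only if $D^{-1}L$ has a ternary eigenvector with eigenvalue $\lmax$. In particular, $\alpha^*(G)=2$ if and only if $G$ is bipartite.
\end{corollary}

The intuition is that an agent moving at unit speed oscillates with a period proportional to its amplitude. Agents with different amplitudes fall out of step, so they cannot sustain the unstable mode of \eqref{eq:rounds}. The next result shows that this effect spreads through the graph from a single place. Set
\[
\beta_i=\max\{0,\,1-2/\alpha_i\},\qquad\text{so that}\qquad \beta_id_i=\max\{0,\,d_i-\kappa_i\}.
\]

\begin{theorem}[Local criteria]\label{th:local}
Assume that
\begin{equation}\label{eq:deg}
\beta_id_id_j<1\qquad\text{for all }i\in I,\ j\in\N_i .
\end{equation}
Then the tuning is stabilizing in each of the following cases:
\begin{itemize}
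\item[(a)] some agent $j$ has $\alpha_j<2$;
\item[(b)] $G$ contains an odd cycle $\Gamma$ with $\sum_{i\in\Gamma}\beta_id_i<2$.
\end{itemize}
\end{theorem}

\begin{corollary}[Rings]\label{co:rings}
On the ring with $n$ nodes, $\alpha^*=2$ if $n$ is even, $\alpha^*=8/3$ if $n=3$, and $\alpha^*=2n/(n-1)$ if $n\ge5$ is odd.
\end{corollary}

Thus neither inequality in Theorem~\ref{th:local}(b) and \eqref{eq:deg} can be relaxed in general: odd rings with $n\ge5$ attain the former, and the triangle attains the latter. Some examples follow.
\begin{center}
\begin{tabular}{l|c|c}
graph & rounds, $\async$ & self-triggered, $\alpha^*$\\\hline
bipartite & $2$ & $2$\\
complete, $n$ nodes & $4(n-1)/n$ & $4(n-1)/n$\\
odd ring, $n\ge5$ & $2+2\tan^2(\pi/2n)$ & $2+2/(n-1)$\\
triangle with a pendant path of $q$ nodes & $2+O(q^{-2})$ & at least $12/5$
\end{tabular}
\end{center}
On the complete graph, $(1,-1,0,\dots,0)$ is an eigenvector for $\lmax$. In the last row, Theorem~\ref{th:local}(b) applies whenever $\beta_i\equiv\beta<1/6$. On the other hand, the test vector $(-1)^k\sin(k\pi/q)$ along the path gives $\lmax\ge1+\cos(\pi/q)$.

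Similarly, on a ring of any length, one agent with $\alpha_j<2$ allows all the others to use any $\alpha<8/3$. By the same kind of test vector, \eqref{eq:rounds} is unstable on long rings as soon as the others share a fixed value above $2$.

While $\async$ is given by an eigenvalue, no comparably simple formula for $\alpha^*$ should be expected.

\begin{theorem}[Complexity]\label{th:hard}
It is NP-hard to decide whether a given connected graph satisfies $\alpha^*(G)\le8/3$.
\end{theorem}

For completeness, we also record that below $2$ the stronger conclusion of \cite{DF} persists. The proof is a maximum principle in the spirit of \cite{MWI}. By Corollary~\ref{co:compare}, the bound $2$ is optimal on bipartite graphs.

\begin{proposition}[Finite-time stop]\label{pr:stop}
If $\alpha_i<2$ for all $i$, then $x(t)$ reaches in finite time a point with $\|Lx\|_\infty<\eps$, and stays there.
\end{proposition}

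\subsection{Convergence analysis}

We work in a setting that also covers the later sections. Let $M\neq0$ be a symmetric positive semidefinite $N\times N$ matrix. Let $\lambda_+$ be its smallest positive eigenvalue, and put $\rho=\max_i\sum_j|M_{ij}|$. Fix $\kappa_1,\dots,\kappa_N>0$, and let $K=\operatorname{diag}(\kappa_i)$.

For $\delta>0$, a \emph{$\delta$-execution} is a solution of $\dot a=-Mu$, with $a(0)$ in the range of $M$ and $u(t)$ ternary, of the following kind. Each index $i$ has update times $0\le t^i_0<t^i_1<\cdots\to\infty$, the control $u_i$ is constant on each $[t^i_k,t^i_{k+1})$, and
\begin{align}
&u_i(t_k^i)=\sign a_i(t^i_k)\quad\text{whenever }|a_i(t^i_k)|>\delta,\label{eq:E1}\\
&\kappa_i\,(t^i_{k+1}-t^i_k)\le|a_i(t^i_k)|+\delta .\label{eq:E2}
\end{align}
Put $\tin=\max_it^i_0$. Solutions of Protocol A are $\eps$-executions with $M=L$ and $\tin=0$.

On an interval $[t^i_k,t^i_{k+1}]$ of length $\ell$, let $A=a_i(t^i_k)$ and define
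\[
p_i(t)=A\,\frac{t^i_{k+1}-t}{\ell},\qquad \Phi_i=|p_i|+|a_i-p_i| .
\]
Thus $p_i$ is the value that $a_i$ would have if it decayed linearly to zero during the move. Our Lyapunov function is $W=\sum_i\Phi_i$, defined for $t\ge\tin$.

We have $\Phi_i\ge|a_i|$, with equality at both ends of the interval, so $\Phi_i$ is continuous. If $\sigma\in\{-1,1\}$ satisfies $\sigma A\ge0$, then
\begin{equation}\label{eq:max}
\Phi_i=\max\{\sigma a_i,\ 2|p_i|-\sigma a_i\}.
\end{equation}
The function $a_i$ is $\rho$-Lipschitz. If $|A|/\ell\ge\rho$, it follows that $\sigma a_i\ge|p_i|$, and so $\Phi_i=\sigma a_i$ on the whole interval. Otherwise $p_i$ is $\rho$-Lipschitz too. In both cases $\Phi_i$ is $3\rho$-Lipschitz. By \eqref{eq:E2}, on the interval we have
\begin{equation}\label{eq:B}
\Phi_i\le|A|+3\rho\,(|A|+\delta)/\kappa_i .
\end{equation}

When $W$ is much larger than $\delta$, an execution resembles the following idealized object. A \emph{limit trajectory} consists of a measurable $u:[0,\infty)\to[-1,1]^N$, a solution of $\dot a=-Mu$ in the range of $M$, and $3\rho$-Lipschitz functions $\Phi_i\ge|a_i|$. We require that $W=\sum_i\Phi_i$ satisfy $W(0)=1$, and that two further properties hold.
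\begin{itemize}
\item[(L1)] If $\Phi_i(t)>0$, then on some interval $(t,t+h)$ the control $u_i$ is almost everywhere equal to a constant $\pm1$.
\item[(L2)] At almost every time, each index is in one of three modes:
\[
\begin{array}{lll}
\text{\emph{sliding}:}& \Phi_i=0,\quad (Mu)_i=0,& \dot\Phi_i=0;\\
\text{\emph{approaching}:}& \Phi_i>0,\quad |u_i|=1,\quad \Phi_i=u_ia_i,& \dot\Phi_i=-u_i(Mu)_i;\\
\text{\emph{overshooting}:}& \Phi_i>0,\quad |u_i|=1,\quad \Phi_i>u_ia_i,& \dot\Phi_i\le u_i(Mu)_i-2\kappa_i .
\end{array}
\]
\end{itemize}
The \emph{extinction time} $T_0\in(0,\infty]$ of a limit trajectory is the first zero of $W$.

\begin{lemma}\label{le:fluid}
Suppose that $T_0\le T<\infty$ for every limit trajectory. Then there is $C$, depending only on $M$ and $K$, such that every $\delta$-execution satisfies $\|a(t)\|_1\le C\delta$ for all $t\ge\tin+2TW(\tin)$.
\end{lemma}

\begin{IEEEproof}
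We claim that there is $C_0$ with the following property. In every $\delta$-execution, if $t\ge\tin$ and $W(t)\ge C_0\delta$, then $W(t')\le W(t)/2$ for some $t'\in[t,t+TW(t)]$.

Suppose not. In each counterexample, move $t$ to the origin and divide time, $a$ and $\delta$ by $W(t)$. This preserves \eqref{eq:E1} and \eqref{eq:E2}. We obtain a sequence with $\delta_\nu\to0$, $W^\nu(0)=1$ and $W^\nu>1/2$ on $[0,T]$. By the Arzel\`a--Ascoli theorem, we may assume that $a^\nu$, $\Phi^\nu$ and $\int_0^tu^\nu$ converge locally uniformly on $[0,\infty)$, to $a$, $\Phi$ and $\int_0^tu$. The limit has $W\ge1/2$ on $[0,T]$. We reach a contradiction by checking (L1) and (L2).

Almost everywhere on the set $\{\Phi_i=0\}$, which is contained in $\{a_i=0\}$, both $\dot\Phi_i$ and $\dot a_i$ vanish. This is the sliding mode.

Now let $\Phi_i(t_0)=2c>0$. Choose a compact interval $U$, a neighborhood of $t_0$ in $[0,\infty)$ of length less than $c/\rho$, on which $\Phi_i^\nu>c$ for large $\nu$. By \eqref{eq:B}, there is $c'>0$ such that, for large $\nu$, every inter-update interval meeting $U$ has $|A|\ge c'>\delta_\nu$. On such an interval the control is $\sign A$, by \eqref{eq:E1}. By \eqref{eq:E2}, $|p_i^\nu|$ decreases there at rate at least $\kappa_ic'/(c'+\delta_\nu)$.

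At an update in $U$ we have $|a_i^\nu|=\Phi_i^\nu>c$, while $a_i^\nu$ varies by less than $c$ over $U$. So all updates in $U$ select the same control. Hence, on $U$, the control $u_i^\nu$ takes values $\pm1$ and switches at most once. Along a further subsequence, its values and its switching time converge. The limit $u_i$ therefore has the same form, which gives (L1).

Apart from finitely many points, $U$ is covered by open intervals on which $u_i^\nu\equiv u_i\equiv\sigma$ for all large $\nu$ in this subsequence. Fix such an interval. Almost everywhere on its subset $\{\Phi_i=\sigma a_i\}$ we have $\dot\Phi_i=\sigma\dot a_i$. This is the approaching mode.

If instead $\Phi_i(t)>\sigma a_i(t)$, then $\Phi_i^\nu>\sigma a_i^\nu$ on a fixed neighborhood of $t$, for large $\nu$. This neighborhood contains no update, and \eqref{eq:max} gives $\Phi_i^\nu+\sigma a_i^\nu=2|p_i^\nu|$ on it. In the limit, $\Phi_i+\sigma a_i$ decreases there at rate at least $2\kappa_i$. This is the overshooting mode. Countably many intervals $U$ cover $\{\Phi_i>0\}$, so (L2) holds and the claim is proved.

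Repeated use of the claim brings $W$ below $C_0\delta$ within time $2TW(\tin)$ after $\tin$. Any later excursion above $C_0\delta$ starts at that level, so by the claim it lasts at most $TC_0\delta$. During the excursion, $\|a\|_1\le W\le(1+3N\rho T)C_0\delta$.
\end{IEEEproof}

We shall use one more fact about limit trajectories. At almost every time,
\begin{equation}\label{eq:gap}
\text{if $W>0$ and no index is overshooting, then }u^TMu\ge\lambda_+ .
\end{equation}
Indeed, in this case $u^Ta=W=\|a\|_1\ge\|a\|_2>0$. Since $a$ lies in the range of $M$, the orthogonal projection of $u$ on that range has Euclidean norm at least $1$.

\begin{lemma}\label{le:ternary}
Suppose that $s^T(2K-M)s>0$ for every nonzero ternary $s$. Let $\mu$ be the minimum of these numbers and $\lambda_+$. Then $T_0\le1/\mu$ for every limit trajectory.
\end{lemma}

\begin{IEEEproof}
At a time where (L2) holds, put $s_i=u_i$ if $i$ is overshooting, and $s_i=0$ otherwise. The vector $s$ is ternary. In each of the three modes,
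\[
\dot\Phi_i\le(2s_i-u_i)(Mu)_i-2\kappa_is_i^2 .
\]
Summing over $i$ and using the symmetry of $M$, we get
\[
\dot W\le-s^T(2K-M)s-(u-s)^TM(u-s).
\]
If $s\ne0$, the right-hand side is at most $-\mu$ because $M$ is positive semidefinite. If $s=0$ and $W>0$, it is at most $-\mu$ by \eqref{eq:gap}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ternary}]
Apply Lemmas~\ref{le:fluid} and~\ref{le:ternary} with $M=L$. All agents poll at time $0$, so $W(0)=\|L\bar x\|_1$. Hence $\|Lx(t)\|_1\le C\eps$ for $t\ge2\|L\bar x\|_1/\mu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:local}]
By Lemma~\ref{le:fluid}, it suffices to bound $T_0$ uniformly over the limit trajectories for $M=L$. All constants below depend only on $G$ and the tuning. All differential inequalities hold almost everywhere.

Let $m_i=|(Lu)_i|\le2d_i$. If $i$ is not sliding, then
\[
m_i=u_i(Lu)_i=\sum_{j\in\N_i}(1-u_iu_j),
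\]
where each term lies in $[0,2]$. In every mode,
\begin{equation}\label{eq:rate}
\dot\Phi_i\le\max\{-m_i,\ m_i-2\kappa_i\}.
\end{equation}
Put $g_i=m_i+1$ if $i$ is overshooting, and $g_i=m_i$ otherwise. By \eqref{eq:gap},
\begin{equation}\label{eq:busy}
\sum_ig_i\ge\min\{1,\lambda_+\}\qquad\text{on }[0,T_0).
\end{equation}
We say that a neighbor $j$ \emph{opposes} $i$ if neither of them is sliding and $u_j=-u_i$.

\emph{Step 1: one neighbor that does not oppose gives dissipation.}
By \eqref{eq:deg}, there is $c\in(0,1]$ such that
\[
c\,(2d_i+1)\le2\kappa_i-2d_i+2/d_j\qquad\text{for all }i\in I,\ j\in\N_i .
\]
We claim that
\begin{equation}\label{eq:diss}
\dot\Phi_i\le-c\,g_i\qquad\text{whenever some neighbor $j$ does not oppose $i$.}
\end{equation}
This is immediate if $i$ is sliding or approaching, so let $i$ be overshooting. If $j$ is not sliding, then $u_iu_j=1$. If $j$ is sliding, then $(Lu)_j=0$, and so
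\[
d_ju_iu_j=\sum_{k\in\N_j}u_iu_k\ge1-(d_j-1).
\]
In both cases $1-u_iu_j\le2-2/d_j$. Therefore $m_i\le2d_i-2/d_j$, and $\dot\Phi_i\le-c(2d_i+1)\le-cg_i$.

\emph{Step 2: one agent controls the whole network.}
If $j$ opposes $i$, then $g_j\ge2$, while $\dot\Phi_i+cg_i\le4d_i+1$. Together with \eqref{eq:diss}, this shows that $\dot\Phi_i+cg_i\le3d_ig_j$ for every pair of neighbors. Hence
\[
c\int_{t_0}^{t_1}g_i\le W(t_0)+3d_i\int_{t_0}^{t_1}g_j .
\]
Chain these inequalities along paths of $G$ and use \eqref{eq:busy}. We obtain a constant $C_1$ such that, for \emph{every} agent $j$ and all finite $t_0\le t_1\le T_0$,
\begin{equation}\label{eq:chain}
t_1-t_0\le C_1\Big(W(t_0)+\int_{t_0}^{t_1}g_j\Big).
\end{equation}

\emph{Step 3: case (a).}
Here $\kappa_j>d_j$. When $j$ is overshooting, $\dot\Phi_j\le2d_j-2\kappa_j<0$ and $g_j\le2d_j+1$. In the other modes, $\dot\Phi_j=-g_j$. Hence $\dot\Phi_j\le-c_1g_j$ for some $c_1>0$. It follows that $\int_0^\infty g_j\le1/c_1$, and \eqref{eq:chain} gives $T_0\le C_1(1+1/c_1)$.

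\emph{Step 4: case (b), before any agent slides.}
Let $T_1\le T_0$ be the first time at which some $\Phi_i$ vanishes. On $[0,T_1)$ all controls are $\pm1$. Fix $j\in\Gamma$. If $u$ is constant on $\Gamma$, then \eqref{eq:diss} applies to every node of $\Gamma$, so $\sum_{i\in\Gamma}\dot\Phi_i\le-cg_j$.

Otherwise, some edge of $\Gamma$ joins opposite controls. Since $\Gamma$ is odd, some other edge of $\Gamma$ joins equal controls. At least two nodes of $\Gamma$ thus meet an edge of each kind, and at these nodes $2\le m_i\le2d_i-2$. By \eqref{eq:rate}, we have $\dot\Phi_i\le2\beta_id_i$ at every node, and $\dot\Phi_i\le2\beta_id_i-2$ at these two. Therefore
\[
\sum_{i\in\Gamma}\dot\Phi_i\le2\sum_{i\in\Gamma}\beta_id_i-4<0 .
\]
As $g_j$ is bounded, in both situations $\sum_{i\in\Gamma}\dot\Phi_i\le-c_2g_j$ for some $c_2>0$. As in Step~3, this gives $T_1\le C_1(1+1/c_2)$.

\emph{Step 5: case (b), a sliding agent keeps sliding.}
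Let $t_0<T_0$ and $Z=\{j:\Phi_j(t_0)=0\}$, so that $Z\ne I$. By (L1), there is $h>0$ such that each agent outside $Z$ has a constant control $\pm1$ on $(t_0,t_0+h)$. We show that $\Phi_j=0$ on this interval for all $j\in Z$.

First let $j\in Z$ have a neighbor outside $Z$, with control $\sigma$. Since $G$ is connected and is not a star, $j$ has some neighbor of degree at least two. So \eqref{eq:deg} gives $2\kappa_j>2d_j-1$. Put $b=1/(2d_j)$ and
\[
\Psi=\Phi_j-b\,\sigma a_j .
\]
Then $\Psi\ge\Phi_j/2$ and $\Psi(t_0)=0$. When $j$ is sliding, $\dot\Psi=0$. Otherwise, by \eqref{eq:rate},
\[
\dot\Psi\le\max\{-m_j,\ m_j-2\kappa_j\}+b\,\sigma u_jm_j .
\]
If $u_j=-\sigma$, we have $(1-b)m_j\le2d_j-1<2\kappa_j$. If $u_j=\sigma$, we have $m_j\le2d_j-2$, and hence $(1+b)m_j\le2d_j-1<2\kappa_j$. Since $b<1$, in both cases $\dot\Psi\le0$. Thus $\Phi_j$ stays zero.

Next let $j\in Z$ have a neighbor that slides throughout the interval. Then $\dot\Phi_j\le0$ by \eqref{eq:diss}, and again $\Phi_j$ stays zero. By connectivity, these two arguments reach every member of $Z$.

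To conclude, take $j$ with $\Phi_j(T_1)=0$. The closed set $\{\Phi_j=0\}$ contains a right neighborhood of each of its points before $T_0$. Hence it contains $[T_1,T_0)$, where consequently $g_j=0$. By \eqref{eq:chain},
\[
T_0-T_1\le C_1W(T_1)\le C_1(1+3n\rho T_1).
\]
With Step~4, this bounds $T_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:stop}]
Let $c=\eps\min_i(1/d_i-1/\kappa_i)>0$. An upward move of agent $i$ that starts at time $t$ ends at a value of at most
\[
x_i(t)+\frac{a_i(t)}{\kappa_i}\le\frac1{d_i}\sum_{j\in\N_i}x_j(t)-c .
\]
A symmetric bound holds for downward moves. So the states never leave their initial interval.

Let $o_i=\limsup x_i-\liminf x_i$. An agent that eventually stops has $o_i=0$. The lengths of the moves are bounded below, so any other agent moves infinitely often in both directions. For such an agent the two bounds give
\[
0<o_i\le\frac1{d_i}\sum_{j\in\N_i}o_j-2c .
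\]
This is impossible at an agent that maximizes $o_i$. Hence all agents stop, and their later polls show that $|a_i|<\eps$.
\end{IEEEproof}

\subsection{Sharpness and complexity}

\begin{IEEEproof}[Proof of Corollary~\ref{co:compare}]
For a uniform tuning, \eqref{eq:ternary} reads $\alpha<4/\lter$. Since $\lter\le\lmax\le2$, the inequalities follow. The maximizers of $z^TLz/z^TDz$ are the eigenvectors for $\lmax$. If none of them is ternary, then $\lter<\lmax$, and so $\alpha^*>\async$.

Conversely, suppose that a nonzero ternary vector satisfies
\begin{equation}\label{eq:eig}
Ls=2Ks .
\end{equation}
Take $R_i\equiv1$ and $\bar x=rs$, with $r\ge\eps/(2\min_i\kappa_i)$. Each agent with $s_i\ne0$ measures $-2r\kappa_is_i$ and applies the control $-s_i$ for time $2r$. The state stays on the line through $s$, so the other agents always measure zero. At time $2r$ the state is $-rs$, and the motion repeats. As $r/\eps$ is arbitrarily large, \eqref{eq:def} fails.

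A ternary eigenvector for $\lmax$ satisfies \eqref{eq:eig} when $\alpha=\async$, so in this case $\alpha^*=\async$. Finally, $\lmax=2$ exactly when $G$ is bipartite, and then the bipartition gives a $\pm1$ eigenvector.
\end{IEEEproof}

The same solution shows that the value $8/3$ is optimal for a ring with one cautious agent, when $3$ divides $n$. Take $s=(1,-1,0,1,-1,0,\dots)$ and place the cautious agent at a zero of $s$.

\begin{IEEEproof}[Proof of Corollary~\ref{co:rings}]
Even rings and the triangle are covered by Corollary~\ref{co:compare}. Let $n\ge5$ be odd. Theorem~\ref{th:local}(b) applies when $1-2/\alpha<1/n$, that is, when $\alpha<2n/(n-1)$. It remains to show that $\alpha=2n/(n-1)$ is not stabilizing. We construct a travelling wave.

Fix $\ell\ge\eps$, and put $\varphi=(n-1)\ell/n$. Let $X(t)$ be the distance from $t$ to $2\ell\Z$, and set
\[
\xi_j(t)=X(t-j\varphi),\qquad j\in\Z/n\Z .
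\]
This is well defined because $n\varphi\in2\ell\Z$. When $\xi_j=0$, both neighbors of $j$ are at $\varphi$, so $a_j=2\varphi$. When $\xi_j=\ell$, both are at $\ell-\varphi$, so $a_j=-2\varphi$. A poll at either instant sets the clock to $\alpha\cdot2\varphi/4=\ell$. Thus $\xi$ obeys the protocol with nominal clocks, each agent polling exactly when it reverses.

These polls are staggered, so we must show that the wave can be reached from $\theta(0)=0$. Choose a time $t_*$ at which no agent reverses, and let $v=\dot\xi(t_*)$. With $r=t_*-j\varphi$, we have
\[
v_j=\dot X(r),\qquad v_{j\pm1}=-\dot X(r\pm\ell/n).
\]
At least one of the points $r\pm\ell/n$ lies in the same linear piece of $X$ as $r$. So some neighbor of $j$ has control $-v_j$, and $v_j(Lv)_j\ge2$.

Let $H=2n\ell$, and define
\[
x(t)=\begin{cases}\xi(t_*)+(t-H)v,&0\le t\le H,\\ \xi(t_*+t-H),&t\ge H.\end{cases}
\]
Then $v_ja_j(0)\ge2H-2\ell$. The poll at time $0$ therefore selects the control $v_j$, and sets the clock to at least $n(H-\ell)/(n-1)>H+\ell$. Along $x$, the first reversal of agent $j$ occurs before time $H+\ell$. Choose a constant rate $R_j\ge1$ that makes the clock expire at this reversal, and take $R_j=1$ afterwards. Then $x$ is a solution of Protocol A. It has $|a_j|=2\varphi$ at arbitrarily late times, and $\varphi/\eps$ can be arbitrarily large.
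\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:hard}]
We reduce from positive one-in-three satisfiability, which is NP-complete \cite[Problem LO4]{GJ}. An instance is a family of three-element sets of Boolean variables, called clauses. The question is whether some assignment makes exactly one variable true in each clause.

Introduce an unknown $y_0$, and unknowns $y_k,y_k',y_k''$ for each variable $k$. Impose the equations
\begin{equation}\label{eq:sat}
y_k+y_k'-y_0=0,\qquad y_k-y_k'-y_k''=0,\qquad y_h+y_k-y_l'=0 ,
\end{equation}
the first two for each variable $k$ and the third for each clause $\{h,k,l\}$. Consider a ternary solution. If $y_0=0$, then $y_k''=2y_k$, so all unknowns vanish. If $y_0=1$, then $y_k\in\{0,1\}$, $y_k'=1-y_k$ and $y_k''=2y_k-1$, and the clause equations read $y_h+y_k+y_l=1$. The case $y_0=-1$ is symmetric. So \eqref{eq:sat} has a nonzero ternary solution if and only if the instance is satisfiable.

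We now encode \eqref{eq:sat} by a family of triples of nodes, where each triple requires its three values to sum to zero. The seven lines of a Fano plane force all seven of its points to be zero. Indeed, adding all the equations shows that the total is zero, and adding the three through a point then shows that its value is zero. An \emph{inverter} at a node $p$ consists of a new node $p'$, a new Fano plane with a marked point $o$, and the triple $\{p,p',o\}$. It forces the value at $p'$ to be minus the value at $p$.

Take one node for each unknown. For each term of each equation, attach a new chain of inverters to the node of its unknown: one inverter for a minus sign, two for a plus sign. For each equation, add the triple formed by the ends of its three chains. Nonzero ternary vectors that sum to zero on every triple then correspond to nonzero ternary solutions of \eqref{eq:sat}.

Let $G$ be obtained by replacing each triple with a triangle. This graph is connected and has polynomial size. Two triples share at most one node, so node $i$ lies in $d_i/2$ of them. Consequently, for every real vector $z$,
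\[
z^TLz=\frac32\,z^TDz-\sum_{\text{triples }\{i,j,k\}}(z_i+z_j+z_k)^2 .
\]
If the instance is satisfiable, then $\lter=\lmax=3/2$, and Corollary~\ref{co:compare} gives $\alpha^*=8/3$. If it is not, then $\lter<3/2$, and $\alpha^*>8/3$.
\end{IEEEproof}

\section{Robustness}\label{sec:robust}

Clock skews are already part of our model. We now add delays as in \cite{DF}. An agent that polls at time $t$ changes its control and resets its clock at time $t+\tau_i(t)$, where $0\le\tau_i(t)\le\tau_{\max}$. Until then it keeps its previous ternary control. We also allow each measurement of $a_i$ to be wrong by at most $\eta$. For example, uniform quantization of the relative states with step $\Delta$ gives $\eta=d_{\max}\Delta/2$.

\begin{proposition}[Delays and measurement errors]\label{pr:robust}
Under the hypotheses of Theorem~\ref{th:ternary} or of Theorem~\ref{th:local}, there is $C$, depending only on $G$ and the tuning, such that every solution satisfies
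\[
\limsup_{t\to\infty}\|Lx(t)\|_1\le C(\eps+\tau_{\max}+\eta).
\]
\end{proposition}

\begin{IEEEproof}
As update times, take the instants at which new controls are applied. The measurement used at such a time differs from the current $a_i$ by at most $e=2d_{\max}\tau_{\max}+\eta$. The next update comes after a time of at most $(|a_i|+e+\eps)/\kappa_i+\tau_{\max}$. Hence \eqref{eq:E1} and \eqref{eq:E2} hold with $\delta=\eps+e+\tau_{\max}\max_i\kappa_i$. The hypothesis of Lemma~\ref{le:fluid} was verified in the proofs of both theorems, and the lemma gives the result.
\end{IEEEproof}

In \cite{DF}, finite-time convergence to a point is obtained by taking $\eps$ large compared with the delay or the quantization step, and by reducing $\alpha$ accordingly. The weaker conclusion of Proposition~\ref{pr:robust} needs neither adjustment.

\section{Asymptotical consensus}\label{sec:asym}

Protocol B of \cite{DF} uses a vanishing sensitivity and a vanishing gain. Let $\eps(t)$ and $\gamma(t)$ be positive and nonincreasing, with
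\[
\eps(t)\to0,\qquad \inf_t\eps(t)/\gamma(t)>0,\qquad \int_0^\infty\gamma=\infty .
\]
The agents follow $\dot x_i=\gamma(t)u_i$. A poll at time $t$ sets $u_i=\sign_{\eps(t)}(a_i)$ and $\theta_i=\max\{|a_i|,\eps(t)\}/(\kappa_i\gamma(t))$. The clock rates are as in Section~\ref{sec:main}.

\begin{proposition}[Vanishing disagreement]
Under the hypotheses of Theorem~\ref{th:ternary} or of Theorem~\ref{th:local}, every solution satisfies $x_i(t)-x_j(t)\to0$ for all $i,j\in I$.
\end{proposition}

\begin{IEEEproof}
The times between polls of an agent are bounded away from zero, since $\eps/\gamma$ is. Use $\int_0^t\gamma$ as the time variable. Because $\gamma$ is nonincreasing, the interval that follows a poll at time $t$ has new length at most $\max\{|a_i|,\eps(t)\}/\kappa_i$. So, from any time $t_1$ on, the solution is an $\eps(t_1)$-execution. Lemma~\ref{le:fluid} gives $\limsup_t\|Lx(t)\|_1\le C\eps(t_1)$. Now let $t_1\to\infty$.
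\end{IEEEproof}

\section{Independent polling of neighbors}\label{sec:edge}

In Protocol C of \cite{DF}, each edge carries a control and a clock, both shared by its endpoints. Orient the edges arbitrarily. Let $B$ be the incidence matrix whose column $e=(i,j)$ has $+1$ at $i$ and $-1$ at $j$. The states follow $\dot x=Bu$, with $u\in\{-1,0,1\}^E$.

All clocks start at zero and have bounded rates of at least $1$. When the clock of $e=(i,j)$ expires, the endpoints measure $a_e=x_j-x_i$ and set
\[
u_e=\sign_\eps(a_e),\qquad \theta_e=\frac{\max\{|a_e|,\eps\}}{\kappa_e},\qquad\text{where }\kappa_e=\frac{d_i+d_j}{\alpha}.
\]
The design in \cite{DF} has $\alpha=1/2$.

\begin{theorem}[Practical average consensus]
Suppose that $\|Bs\|_2^2<2\sum_e\kappa_es_e^2$ for every nonzero ternary $s\in\R^E$. Then there is $C$, depending only on $G$ and $\alpha$, such that
\[
\Big|x_i(t)-\frac1n\sum_j\bar x_j\Big|\le C\eps\qquad\text{for all $i\in I$ and all }t\ge C\|B^T\bar x\|_1 .
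\]
\end{theorem}

\begin{IEEEproof}
The vector $a=-B^Tx$ lies in the range of $M=B^TB$ and satisfies $\dot a=-Mu$. So the solution is an $\eps$-execution with $\tin=0$. Lemmas~\ref{le:fluid} and~\ref{le:ternary} give $\sum_{\{i,j\}\in E}|x_i-x_j|\le C\eps$ after the stated time. This sum bounds every difference of states, because $G$ is connected. The average is conserved, because the columns of $B$ sum to zero.
\end{IEEEproof}

The hypothesis holds for every $\alpha<2$, by the Cauchy--Schwarz inequality at each node. More generally, it holds whenever the same edge moves are stable in rounds, since that requires the inequality for all nonzero real vectors.

\section{Conclusions}

On connected undirected graphs, the ternary protocol of \cite{DF} keeps the disagreement small far beyond the range in which its controls have the correct sign. Its critical parameter is at least that of the corresponding synchronous iteration. It is strictly larger unless the first unstable mode of that iteration can be chosen ternary. With bounded degrees, one cautious agent or one short odd cycle gives a margin that does not shrink as the network grows.

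Two questions remain open. The first is whether, for $2\le\alpha<\alpha^*(G)$ and without delays or measurement errors, the agents always stop in finite time. The second is to find an explicit accuracy constant in \eqref{eq:def} for this range.

\begin{thebibliography}{99}

\bibitem{DF} C.~De Persis and P.~Frasca, ``Robust self-triggered coordination with ternary controllers,'' \emph{IEEE Trans. Automat. Control}, vol.~58, no.~12, pp. 3024--3038, 2013. Protocol names refer to arXiv:1205.6917.

\bibitem{Cortes} J.~Cort\'es, ``Finite-time convergent gradient flows with applications to network consensus,'' \emph{Automatica}, vol.~42, no.~11, pp. 1993--2000, 2006.

\bibitem{STD} D.~Senejohnny, P.~Tesi, and C.~De Persis, ``A jamming-resilient algorithm for self-triggered network coordination,'' arXiv:1603.02563, 2016.

\bibitem{STP} M.~Shi, P.~Tesi, and C.~De Persis, ``Self-triggered network coordination over noisy communication channels,'' arXiv:1808.03943, 2018.

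\bibitem{MWI} H.~Matsume, Y.~Wang, and H.~Ishii, ``Resilient self/event-triggered consensus based on ternary control,'' arXiv:2012.13158, 2020.

\bibitem{SCP} V.~Sawant, D.~Chakraborty, and D.~Pal, ``Asynchronous distributed consensus with minimum communication,'' arXiv:2305.02448, 2023.

\bibitem{CM} D.~Chazan and W.~Miranker, ``Chaotic relaxation,'' \emph{Linear Algebra Appl.}, vol.~2, pp. 199--222, 1969.

\bibitem{Varga} R.~S. Varga, \emph{Matrix Iterative Analysis}. Prentice-Hall, 1962.

\bibitem{TV} O.~Teke and P.~P. Vaidyanathan, ``Random node-asynchronous updates on graphs,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~11, pp. 2794--2809, 2019.

\bibitem{RS} A.~N. Rybko and A.~L. Stolyar, ``Ergodicity of stochastic processes describing the operation of open queueing networks,'' \emph{Probl. Inf. Transm.}, vol.~28, no.~3, pp. 199--220, 1992.

\bibitem{Dai} J.~G. Dai, ``On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models,'' \emph{Ann. Appl. Probab.}, vol.~5, no.~1, pp. 49--77, 1995.

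\bibitem{BPL} L.~Balles, F.~Pedregosa, and N.~Le Roux, ``The geometry of sign gradient descent,'' arXiv:2002.08056, 2020.

\bibitem{DR} M.~Desai and V.~Rao, ``A characterization of the smallest eigenvalue of a graph,'' \emph{J. Graph Theory}, vol.~18, no.~2, pp. 181--194, 1994.

\bibitem{Trevisan} L.~Trevisan, ``Max cut and the smallest eigenvalue,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, pp. 1769--1786, 2012.

\bibitem{Stev} D.~Stevanovi\'c, ``On $\pm1$ eigenvectors of graphs,'' \emph{Ars Math. Contemp.}, vol.~11, no.~2, pp. 415--423, 2016.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.

\end{thebibliography}

\end{document}
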